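# A Short Convergence Proof for the Two-step Inertial Self-Adaptive Gradient Method for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the weak convergence theorem of Mohammed et al. (2026) for their two-step inertial self-adaptive gradient algorithm (TISGA), applied to a consistent split feasibility problem in real Hilbert spaces. The theorem is read with two conventions that its published proof uses: the relaxation parameter satisfies $\beta\le1$, and the objective in the step size carries the factor $\frac12$. An example shows that the statement is false if either is dropped. The proof applies the variational inequality of the projection at two points and adds the results. It covers equality in the parameter bounds, replaces the three bounds by one weaker inequality, and closes a gap in the published argument, which omits the projection at one step.

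**KEYWORDS:** Split feasibility problem; Two-step inertia; Self-adaptive step size; Weak convergence.

## INTRODUCTION

Let $\mathcal H_1$ and $\mathcal H_2$ be real Hilbert spaces, let $\mathcal C\subseteq\mathcal H_1$ and $\mathcal Q\subseteq\mathcal H_2$ be nonempty, closed and convex, and let $\mathcal B:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving (1994) asks for a point of

$$\mathcal S=\{x\in\mathcal C:\mathcal Bx\in\mathcal Q\}.\tag{1}$$

The CQ algorithm of Byrne (2002) solves it by projected gradient steps for

$$h(x)=\tfrac12\|(I-P_{\mathcal Q})\mathcal Bx\|^2,\qquad \nabla h(x)=\mathcal B^*(I-P_{\mathcal Q})\mathcal Bx.\tag{2}$$

Its step size depends on $\|\mathcal B\|$. López et al. (2012) removed this dependence with the step size $\rho h(x)/\|\nabla h(x)\|^2$, where $0<\rho<4$. Vinh et al. (2023) combined that rule with inertia in the sense of Alvarez and Attouch (2001), and Adamu et al. (2025) studied a two-step inertial CQ method.

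Mohammed et al. (2026) introduced TISGA (Algorithm 1 below). It forms a two-step inertial point $v_n$, projects it to $w_n=P_{\mathcal C}v_n$, and takes a gradient step from $w_n$ to $x_{n+1}$. Their main result, Theorem 10, asserts weak convergence to a solution when $\mathcal S\neq\emptyset$ and

$$
\begin{gathered}
0<\rho<4,\qquad 0<\gamma_1\le\tfrac12,\qquad -\gamma_1\le\gamma_2\le0,\\
0<\beta\le\frac{4-\rho}{\rho}\min\left\{\frac{1-\gamma_1+\gamma_2}{2\gamma_1},\ \frac{A}{(1+\gamma_1)(\gamma_1-\gamma_2)},\ \frac{B}{(1+\gamma_1-\gamma_2)(\gamma_1-\gamma_2)}\right\},
\end{gathered}\tag{3}
$$

where $A=(1-\gamma_1)^2+\gamma_2(1+\gamma_1)$ and $B=(1-\gamma_1+\gamma_2)^2+4\gamma_1\gamma_2$.

This statement needs two conventions. First, $\beta\le1$. This is not listed in (3), but the convexity step in their inequality (7) requires it. Second, $h$ is given by (2), as in their introduction and proof, although their displayed algorithm omits the factor $\frac12$. Example 8 shows that the iterates can diverge if either convention is dropped.

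The published proof is the only one we know. It follows the same pattern as the analysis of the two-step inertial proximal point method by Iyiola and Shehu (2022): expand $\|v_n-q\|^2$ for $q\in\mathcal S$, expand $\|x_{n+1}-v_n\|^2$, and verify three sign conditions. However, equation (11) of Mohammed et al. (2026) replaces $\|x_{n+1}-w_n\|$ by $\|x_{n+1}-v_n\|$, which is not justified when $v_n\notin\mathcal C$. For instance, if $\mathcal Q=\mathcal H_2$, the first quantity is zero and the second is the distance from $v_n$ to $\mathcal C$.

One might instead merge the projection and the gradient step into one operator and use a general inertial theorem, such as that of Maulén et al. (2023). Even for $\gamma_2=0$, this route requires $\gamma_1<\frac13$ (Remark 7), whereas (3) allows $\gamma_1=\frac12$.

Our proof needs neither expansion. It tests the variational inequality for $w_n$ at a solution and at $w_{n-1}$, and a weighted sum of the two estimates telescopes. The device of testing at a solution and at the previous iterate is familiar from Beck and Teboulle (2009). The combination $\psi_n$ of squared distances used below appears in Iyiola and Shehu (2022) and Mohammed et al. (2026), and its one-step form goes back to Alvarez and Attouch (2001). Our contribution is the pair of estimates (8) and (9), which take the projection into account.

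The next section collects the standard facts we use. We then prove the theorem, give the example, and conclude.

## PRELIMINARIES

For a nonempty closed convex subset $K$ of a real Hilbert space, the metric projection satisfies

$$\langle P_Ku-u,\ P_Ku-z\rangle\le0\qquad\text{for all }z\in K.\tag{4}$$

We also use the identities

$$2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2,\tag{5}$$

$$\|(1-s)u-sv\|^2=(1-s)\|u\|^2+s\|v\|^2-s(1-s)\|u+v\|^2.\tag{6}$$

The function $h$ is convex and continuous, hence weakly lower semicontinuous. The following estimate for the self-adaptive step is standard (see López et al., 2012).

**Lemma 1.** *Let $q\in\mathcal S$, $w\in\mathcal H_1$ and $t>0$. Put $e=-t\,h(w)\nabla h(w)/\|\nabla h(w)\|^2$, with $e=0$ if $\nabla h(w)=0$. Then*

(a) $\|w+e-q\|^2+\frac{4-t}{t}\|e\|^2\le\|w-q\|^2$;

(b) $t^2h(w)\le2\|\mathcal B\|^2\|e\|^2$.

*Proof.* Since $\mathcal Bq\in\mathcal Q$, inequality (4) gives

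$$\langle\nabla h(w),w-q\rangle=\langle\mathcal Bw-P_{\mathcal Q}\mathcal Bw,\ \mathcal Bw-\mathcal Bq\rangle\ge2h(w).$$

If $\nabla h(w)=0$, then $h(w)=0$ and both claims are trivial. Otherwise $\|e\|^2=t^2h(w)^2/\|\nabla h(w)\|^2$, so $2\langle e,w-q\rangle\le-\frac4t\|e\|^2$, which is (a). Part (b) follows from $\|\nabla h(w)\|^2\le2\|\mathcal B\|^2h(w)$. □

**Lemma 2 (Opial, 1967).** *Let $\mathcal S$ be a nonempty subset of a Hilbert space and let $\{x_n\}$ be a sequence in that space. Suppose that $\lim_n\|x_n-q\|$ exists for every $q\in\mathcal S$, and that every weak subsequential limit of $\{x_n\}$ lies in $\mathcal S$. Then $\{x_n\}$ converges weakly to a point of $\mathcal S$.*

## MAIN RESULTS

**Algorithm 1: TISGA (Mohammed et al., 2026)**

**Initialization:** Fix $x_0,x_1,x_2\in\mathcal H_1$, inertial parameters $\gamma_1,\gamma_2$, and $\beta,\rho>0$. For $n\ge2$, perform the following steps.

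**Step 1:** Set $v_n=x_n+\gamma_1(x_n-x_{n-1})+\gamma_2(x_{n-1}-x_{n-2})$ and $w_n=P_{\mathcal C}v_n$.

**Step 2:** With $h$ as in (2), set $\lambda_n=\rho h(w_n)/\|\nabla h(w_n)\|^2$, or $\lambda_n=0$ if $\nabla h(w_n)=0$.

**Step 3:** Set $x_{n+1}=w_n-\beta\lambda_n\nabla h(w_n)$.

Write

$$a=\gamma_1,\qquad b=-\gamma_2,\qquad s=a+b,\qquad \kappa=\frac{4-\beta\rho}{\beta\rho}.$$

We work under the condition

$$a>0,\qquad b\ge0,\qquad s<1,\qquad \kappa(1-s)^2\ \ge\ c:=s+\frac{s^2}{1-b}.\tag{7}$$

In particular, $\kappa>0$. The proof of Corollary 5 shows that (3) with $\beta\le1$ implies (7).

We denote the two moves within an iteration, and the increments of the two sequences, by

$$y_n=w_n-x_n,\qquad e_n=x_{n+1}-w_n,\qquad d_n=x_n-x_{n-1},\qquad \delta_n=w_n-w_{n-1}.$$

**Lemma 3.** *Assume (7), let $\{x_n\}$ be generated by Algorithm 1, and let $q\in\mathcal S$. Then $y_n\to0$, $e_n\to0$, and $\lim_n\|x_n-q\|$ exists.*

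*Proof.* Put $\varphi_n=\|x_n-q\|^2$ and $\psi_n=\varphi_n-a\varphi_{n-1}+b\varphi_{n-2}$. Let $n\ge3$.

**Testing at $q$.** By (4), $\langle w_n-v_n,w_n-q\rangle\le0$, where

$$w_n-v_n=(1+a)(w_n-x_n)-s(w_n-x_{n-1})+b(w_n-x_{n-2}).$$

Apply (5) to each of the three inner products and discard the nonnegative term $b\|w_n-x_{n-2}\|^2$. This gives

$$\|w_n-q\|^2+(1+a)\|y_n\|^2\le(1+a)\varphi_n-s\varphi_{n-1}+b\varphi_{n-2}+s\|w_n-x_{n-1}\|^2.$$

On the left, $\|w_n-q\|^2\ge\varphi_{n+1}+\kappa\|e_n\|^2$ by Lemma 1(a) with $t=\beta\rho$. On the right, $w_n-x_{n-1}=\delta_n+y_{n-1}$ and

$$2s\langle\delta_n,y_{n-1}\rangle\le\frac{s^2}{1-b}\|\delta_n\|^2+(1-b)\|y_{n-1}\|^2,$$

so $s\|w_n-x_{n-1}\|^2\le c\|\delta_n\|^2+(1+a)\|y_{n-1}\|^2$. Therefore

$$\psi_{n+1}+(1+a)\|y_n\|^2+\kappa\|e_n\|^2\le\psi_n+(1+a)\|y_{n-1}\|^2+c\|\delta_n\|^2.\tag{8}$$

**Testing at $w_{n-1}$.** Since $w_{n-1}\in\mathcal C$, inequality (4) also gives

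$$2\langle y_n,\delta_n\rangle\le2a\langle d_n,\delta_n\rangle-2b\langle d_{n-1},\delta_n\rangle.$$

Apply (5) to the first two inner products, noting that $\delta_n-y_n=e_{n-1}$ and $\delta_n-d_n=y_n-y_{n-1}$. Bound the last term by $b\|d_{n-1}\|^2+b\|\delta_n\|^2$. Then

$$(1-s)\|\delta_n\|^2+\|y_n\|^2+a\|y_n-y_{n-1}\|^2\le\|e_{n-1}\|^2+a\|d_n\|^2+b\|d_{n-1}\|^2.$$

Since $y_n+e_n=d_{n+1}$, identity (6) lets us substitute

$$\|y_n\|^2=s\|d_{n+1}\|^2+\frac{\|y_n-sd_{n+1}\|^2-s\|e_n\|^2}{1-s}.$$

Adding $b\|d_n\|^2+\|e_n\|^2$ to both sides, we obtain

$$V_{n+1}+r_n+(1-s)\|\delta_n\|^2\le V_n+\frac{\|e_n\|^2}{1-s},\tag{9}$$

where

$$V_n=s\|d_n\|^2+b\|d_{n-1}\|^2+\|e_{n-1}\|^2,\qquad r_n=a\|y_n-y_{n-1}\|^2+\frac{\|y_n-sd_{n+1}\|^2}{1-s}.$$

**Adding the estimates.** Add $\kappa(1-s)$ times (9) to (8). The terms $\kappa\|e_n\|^2$ cancel, and the terms in $\|\delta_n\|^2$ can be dropped by (7). Hence

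$$\Gamma_{n+1}+\kappa(1-s)r_n\le\Gamma_n,\qquad\text{where }\ \Gamma_n=\psi_n+(1+a)\|y_{n-1}\|^2+\kappa(1-s)V_n.$$

In particular, $\varphi_n-a\varphi_{n-1}\le\Gamma_n\le\Gamma_3$. As $a<1$, the sequence $\{\varphi_n\}$ is bounded. Thus $\{x_n\}$ is bounded and $\{\Gamma_n\}$ is bounded below. It follows that $\{\Gamma_n\}$ converges and $r_n\to0$.

**Passing to the limit.** From $r_n\to0$ we get $y_n-y_{n-1}\to0$ and $y_n-sd_{n+1}\to0$, so $d_{n+1}-d_n\to0$. We now use the discrete form of a classical argument of Landau (1914). For each fixed $k\ge1$,

$$x_{n+k}-x_n-kd_n=\sum_{j=1}^k(d_{n+j}-d_n)\to0,$$

so $\limsup_n\|d_n\|\le\frac2k\sup_j\|x_j\|$. Since $k$ is arbitrary, $d_n\to0$. Hence $y_n\to0$ and $e_n=d_{n+1}-y_n\to0$.

Finally, $\varphi_n-\varphi_{n-1}\to0$, because $\{x_n\}$ is bounded and $d_n\to0$. Therefore $\Gamma_n-(1-a+b)\varphi_n\to0$. As $1-a+b>0$, the sequence $\{\varphi_n\}$ converges. □

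**Theorem 4.** *If $\mathcal S\ne\emptyset$ and (7) holds, then every sequence generated by Algorithm 1 converges weakly to a point of $\mathcal S$.*

*Proof.* By Lemmas 3 and 1(b), $w_n-x_n\to0$ and $h(w_n)\to0$. Suppose that $x_{n_k}\rightharpoonup x$. Then $w_{n_k}\rightharpoonup x$, and $x\in\mathcal C$ because $\mathcal C$ is weakly closed. Also $h(x)\le\liminf_k h(w_{n_k})=0$, so $\mathcal Bx\in\mathcal Q$. Thus $x\in\mathcal S$, and Lemmas 3 and 2 give the conclusion. □

**Corollary 5 (Theorem 10 of Mohammed et al., 2026, with the conventions of its proof).** *If $\mathcal S\neq\emptyset$, (3) holds and $\beta\le1$, then every sequence generated by Algorithm 1 converges weakly to a point of $\mathcal S$.*

*Proof.* We check (7). By (3), $a>0$ and $0\le b\le a\le\frac12$. All entries of the minimum in (3) are positive, so $s<1$ and $B=(1-s)^2-4ab\in(0,1]$. Since $\beta\le1$, we have $\kappa\ge(4-\rho)/(\beta\rho)$. The third bound in (3) therefore gives $\kappa B\ge s+s^2$, and in particular $\kappa\ge s$. Using $2a\ge s$ and then $0\le b\le\frac12$, we find

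$$\kappa(1-s)^2=\kappa B+4ab\kappa\ge s+(1+2b)s^2\ge s+\frac{s^2}{1-b}.\qquad\square$$

Setting $b=0$ in Theorem 4 gives the one-step case.

**Corollary 6.** *Let $\mathcal S\ne\emptyset$, $\gamma_2=0$ and $0<\gamma_1<1$, and suppose that*

$$\frac{\beta\rho}{4}\,(1-\gamma_1+2\gamma_1^2)\le(1-\gamma_1)^2.$$

*Then every sequence generated by Algorithm 1 converges weakly to a point of $\mathcal S$.*

**Remark 7.** For one-step inertial Krasnoselskii–Mann iterations with constant inertia $\gamma_1$ and relaxation $\lambda$, the convergence condition of Maulén et al. (2023, inequality (18)) is $\lambda(1-\gamma_1+2\gamma_1^2)<(1-\gamma_1)^2$. By Lemma 1(a), the gradient step alone corresponds to $\lambda=\beta\rho/4$. Corollary 6 keeps this bound in the presence of the projection and also admits equality.

By contrast, the usual estimate for the projection and the gradient step taken together is

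$$\|x_{n+1}-q\|^2\le\|v_n-q\|^2-\frac{\kappa}{1+\kappa}\|x_{n+1}-v_n\|^2.$$

This corresponds to $\lambda=(1+\kappa)/(1+2\kappa)>\frac12$, for which their condition forces $\gamma_1<\frac13$.

## NUMERICAL EXAMPLE

The following exact computation shows that neither convention in Corollary 5 can be omitted.

**Example 8.** Take $\mathcal H_1=\mathcal H_2=\mathcal C=\mathbb R$, $\mathcal Q=\{0\}$ and $\mathcal B=I$, so that $\mathcal S=\{0\}$. Let $\gamma_1=\frac1{10}$, $\gamma_2=0$ and $x_0=x_1=x_2=1$. The bound in (3) becomes $\beta\le9(4-\rho)/(2\rho)$. Both of the following choices satisfy it:

- $\rho=1$ and $\beta=6$, with $h$ as in (2);
- $\rho=3$ and $\beta=1$, with the factor $\frac12$ omitted from $h$ in the numerator of $\lambda_n$.

In both cases

$$x_{n+1}=-2v_n=-\tfrac{11}5x_n+\tfrac15x_{n-1}.$$

By induction, $|x_{n+1}|\ge2|x_n|$ for all $n\ge2$, so the sequence is unbounded.

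## CONCLUSION

For a consistent SFP, weak convergence of TISGA under (7) follows from two uses of the projection inequality, the standard estimate for the gradient step, and Opial's lemma. With $h$ as in (2), this covers every parameter choice in Theorem 10 of Mohammed et al. (2026) that has $\beta\le1$, including the boundary cases. Condition (7) does not require $\gamma_1\le\frac12$ or $\gamma_1+\gamma_2\ge0$, and it allows $\beta>1$ when $\beta\rho$ is small enough. We do not claim that (7) is necessary for convergence.
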